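# On the Approximability of the Median Problem with a Given Fraction of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Median problem with outliers asks for a center in a normed space that minimizes the total distance to the $m$ nearest of $n$ given points. In $\ell_\infty$, it is a linear program if $m=n$ and is NP-hard in general. We determine how its approximability in high dimensions depends on the allowed fraction $\eta$ of outliers. For $\ell_\infty$ and $\eta\le 1/2$, we give a polynomial-time algorithm whose ratio is arbitrarily close to
$$\Big(1-\max\Big\{\eta,\ \frac{2\eta}{(\sqrt{1-\eta}+2\sqrt\eta)^2}\Big\}\Big)^{-1}.$$
This is $1/(1-\eta)$ for $\eta\ge\eta_0=(11-4\sqrt6)/25\approx 0.048$ and is larger for smaller positive $\eta$. Any better constant is NP-hard to achieve, assuming the Unique Games Conjecture if $\eta\ge\eta_0$ and the Small Set Expansion Hypothesis if $\eta<\eta_0$. For an arbitrary polyhedral norm given in the input and $\eta\le1/2$, we prove that the threshold is $\frac12+\frac12\sqrt{(1+7\eta)/(1-\eta)}$, assuming only P $\ne$ NP.

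## 1 Introduction

We study how much accuracy an efficient algorithm for the median problem must lose when a given fraction of the input points may be discarded. For a norm $\|\cdot\|$ on $\mathbb R^d$, the problem is as follows.

**Median with outliers.** Given a set $X=\{x_1,\dots,x_n\}\subset\mathbb Q^d$ and an integer $m\le n$, find a point $c\in\mathbb R^d$ and a subset $S\subseteq X$ of size $m$ minimizing
$$cost(S,c)=\sum_{x\in S}\|x-c\|.$$

We write $z=n-m$ for the number of outliers and $OPT$ for the optimum. The dimension is not fixed. The norm is either $\ell_\infty$ or a *polyhedral norm* $\|x\|=\max_k|\langle a_k,x\rangle|$, where the rational vectors $a_k$ are listed in the input.

Shenmaier [15] proved that the Euclidean and $\ell_\infty$ versions are strongly NP-hard, are W[1]-hard in $m$, and have no FPTAS unless P $=$ NP. The Euclidean version has a PTAS (see [15] and the references there).

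For other norms, there are two elementary algorithms. The first takes the best input point as the center and has ratio $2$. The second takes a median $c'$ of the whole set $X$. If $(S^*,c^*)$ is optimal and $\Delta=\|c'-c^*\|$, then
$$cost(S^*,c')\le OPT+z\Delta,\qquad m\Delta\le cost(S^*,c')+OPT.$$
So its ratio is at most $1/(1-2\eta)$ when $z\le\eta n$ and $\eta<1/2$. A similar estimate for corrupted data is given by Barak, Gupta, and Talgam-Cohen [3].

Thus the problem becomes easier to approximate as $\eta$ decreases. We ask for the best polynomial-time ratio as a function of $\eta$. To our knowledge, this question has not been considered, and no ratio better than these two was known for $\ell_\infty$.

**Related problems.** Cohen-Addad, Karthik, and Lee [5] showed that continuous $k$-Median in $\ell_\infty$ is NP-hard to approximate within $2-\varepsilon$ for a constant $k$. They also start from independent sets. Their method readily gives the hardness factor $2$ for our problem when most points are outliers, so we claim no novelty for that end of the range. Narayanan [11] gave fast constant-factor algorithms for $1$-Center with outliers in arbitrary normed spaces. In statistics, the $\ell_1$ version of our problem is known as least trimmed absolute deviation estimation, and Zioutas et al. [16] develop numerical methods for it.

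**Our contributions.** For $0\le\eta\le1/2$, put
$$R_\infty(\eta)=\Big(1-\max\Big\{\eta,\ \frac{2\eta}{(\sqrt{1-\eta}+2\sqrt\eta)^2}\Big\}\Big)^{-1},\qquad R_*(\eta)=\frac12+\frac12\sqrt{\frac{1+7\eta}{1-\eta}}.$$
For $\eta>1/2$, let both functions equal $2$. They are continuous and non-decreasing. We give deterministic algorithms with ratio $(1+\varepsilon)R_\infty(z/n)$ for $\ell_\infty$ (Theorem 1) and $(1+\varepsilon)R_*(z/n)$ for polyhedral norms (Theorem 3). Their running time is polynomial in the input length and $1/\varepsilon$. Both functions are below the elementary bound for every $\eta\in(0,1/2)$.

| $\eta$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| elementary algorithms | 1.0204 | 1.2500 | 2 | 2 |
| $R_*(\eta)$ | 1.0198 | 1.1872 | 1.4574 | 2 |
| $R_\infty(\eta)$ | 1.0142 | 1.1111 | 1.3333 | 2 |

We prove matching lower bounds for instances with at most $\eta n$ outliers. For polyhedral norms, it is NP-hard to achieve any constant below $R_*(\eta)$ (Theorem 4).

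For $\ell_\infty$, there are two regimes (Theorem 2). They meet at $\eta_0=(11-4\sqrt6)/25$, the root of $\sqrt{1-\eta}+2\sqrt\eta=\sqrt2$. For $\eta\ge\eta_0$, we have $R_\infty(\eta)=\min\{2,1/(1-\eta)\}$, and the lower bound assumes the Unique Games Conjecture (UGC) [8]. A proof of UGC was recently announced [13], but we keep it as an explicit assumption. For $\eta<\eta_0$, a different family of instances, built from bipartite graphs, is harder. Here the lower bound assumes the Small Set Expansion Hypothesis (SSEH) [14].

**Notation.** Let $t_+=\max\{t,0\}$. For $r\in\mathbb R^n$, let $T(r)$ be the sum of the $m$ smallest coordinates of $r$. Then
$$T(r)\le\sum_i(1-p_i)r_i\quad\text{whenever } p\in[0,1]^n,\ \sum_ip_i=z. \tag{1}$$

We assume $m\ge2$, so $OPT>0$. Fix an optimal center $c^*$, let $x_g$ be an input point nearest to it, and put $\rho^*=\|x_g-c^*\|$. Let $U$ be the least cost of a solution centered at an input point. Since $m\rho^*\le OPT$, we have $OPT\le U\le 2\,OPT$. For a rational $\varepsilon\in(0,1]$, both algorithms use the step $\sigma=\varepsilon U/(2m)$, which satisfies
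$$m\sigma\le\varepsilon\,OPT,\qquad \rho^*/\sigma\le 2/\varepsilon. \tag{2}$$

## 2 Approximability of the $\ell_\infty$ problem

Given a symmetric matrix $D$ with zero diagonal, call $r\in\mathbb R^n$ *admissible* for $D$ if $r_i+r_j\ge D_{ij}$ for all $i,j$, including $i=j$. The following fact is the hyperconvexity of $\ell_\infty$ [1].

**Property 1.** *If $r$ is admissible for the matrix $(\|x_i-x_j\|_\infty)$, then one can find in polynomial time a point $c$ with $\|x_i-c\|_\infty\le r_i$ for all $i$. Hence $OPT$ is the minimum of $T(r)$ over such vectors $r$.*

*Proof.* Put $c(k)=\max_j(x_j(k)-r_j)$ for each coordinate $k$. Then $x_i(k)-r_i\le c(k)\le x_i(k)+r_i$. Conversely, the vector of distances from any center is admissible by the triangle inequality. $\square$

### 2.1 Approximation algorithm

**Idea of the algorithm.** Once $x_g$ and $\rho^*$ are known, each distance $\|x_i-c^*\|$ is confined to a known interval of length $2\rho^*$. A linear program assigns a probability distribution on this interval to each point. In a basic solution, every distribution has at most four atoms, with weights that do not depend on the point. From these atoms we form three admissible vectors and take the best one.

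Put $D_{ij}=\lceil\|x_i-x_j\|_\infty/\sigma\rceil$ and $r^\circ_i=\lceil\|x_i-c^*\|_\infty/\sigma\rceil$. The vector $r^\circ$ is admissible for $D$, and (2) gives
$$\sigma T(r^\circ)\le(1+\varepsilon)OPT. \tag{3}$$
Let $\rho=r_g^\circ\le\lceil2/\varepsilon\rceil$ and $l_i=\max\{\rho,\,D_{gi}-\rho\}$. By the choice of $g$ and the triangle inequality, $l_i\le r_i^\circ\le l_i+2\rho$.

Order the pairs $(r_i^\circ,i)$ lexicographically and let $(r_h^\circ,h)$ be the $m$-th one. Put $t_i=r_h^\circ+1$ for $i\le h$ and $t_i=r_h^\circ$ for $i>h$. Then $r_i^\circ\ge t_i$ holds exactly for the last $z$ pairs.

The algorithm tries all $\mathcal O(n^2/\varepsilon^2)$ possible values of $(g,\rho,h,r_h^\circ)$ and keeps the best solution found. We analyze the correct choice.

Consider the following linear program, in which $q_i(t)$, $t\in\mathbb Z$, stands for the probability that the $i$-th distance is at least $t$:
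$$\begin{aligned}
\text{minimize }\ &\sum_i\sum_{t<t_i}t\,\big(q_i(t)-q_i(t+1)\big)\\
\text{subject to }\ &q_i(t)=1\ \ (t\le l_i),\qquad q_i(t)=0\ \ (t>l_i+2\rho),\qquad q_i(t)\ge q_i(t+1),\\
&q_i(t+1)+q_j(D_{ij}-t)\ge1\quad\text{for all } i,j \text{ and } l_i\le t\le l_i+2\rho,\\
&\sum_iq_i(t_i)=z.
\end{aligned}$$
It has $2\rho n$ variables that are not fixed. The indicators of the events $r_i^\circ\ge t$ form a feasible solution of value $T(r^\circ)$. We compute an optimal vertex $q$ and denote its value by $\Lambda$. Thus $\Lambda\le T(r^\circ)$.

**Comment 1.** The encoding of two-variable inequalities by threshold variables follows Hochbaum et al. [7]. The next property is the usual half-integrality argument [12], adapted to one additional equation.

**Property 2.** *There is $\beta\in(0,1/2)$ such that all the values $q_i(t)$ lie in $\{0,\beta,\frac12,1-\beta,1\}$.*

*Proof.* Otherwise, there are distinct $\beta_1,\beta_2\in(0,1/2)$ such that, for $k=1,2$, some variable equals $\beta_k$ or $1-\beta_k$. Let the vector $d_k$ be $1$ on the variables equal to $\beta_k$, $-1$ on those equal to $1-\beta_k$, and $0$ elsewhere. Every tight inequality has the form $q'=q''$ or $q'+q''=1$, so it stays tight along $d_k$. Some non-zero combination of $d_1$ and $d_2$ also preserves the last equation. A small step along it in either direction is feasible, so $q$ is not a vertex. $\square$

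Let $r_i^1\le r_i^2\le r_i^3\le r_i^4$ be the largest integers $t$ for which $q_i(t)$ is at least $1$, $1-\beta$, $\frac12$, and $\beta$ respectively. They lie in $[l_i,\,l_i+2\rho]$ and are the atoms of the $i$-th distribution, with weights $\beta,\ \frac12-\beta,\ \frac12-\beta,\ \beta$. Put $u_i^k=r_i^k-\rho$ and $p_i=q_i(t_i)$. Then
$$0\le u_i^1\le u_i^2\le u_i^3\le u_i^4\le u_i^1+2\rho,\qquad\sum_ip_i=z.$$
For $p_i=0,\ \beta,\ \frac12,\ 1-\beta,\ 1$, let $w_i$ be the sum of the first $4,3,2,1,0$ terms, respectively, of
$$\beta u_i^1+(\tfrac12-\beta)u_i^2+(\tfrac12-\beta)u_i^3+\beta u_i^4.$$
The $i$-th term of the objective equals $(1-p_i)\rho+w_i$. Therefore,
$$\Lambda=\rho m+\sum_iw_i. \tag{4}$$

Using coordinatewise operations, define the vectors
$$M=\frac{u^2+u^3}2,\qquad F=\frac{u^1+u^4}2,\qquad H=\frac{\max\{u^1,M-\tau\}+\min\{u^4,M+\tau\}}2,$$
where $\tau\ge0$ is the $m$-th smallest coordinate of $M$.

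**Property 3.** *The vectors $M+\rho$, $F+\rho$, and $H+\rho$ are admissible for $D$.*

*Proof.* Call a pair of vectors $(v,v')$ *compatible* if $v_i+v'_j\ge D_{ij}$ for all $i,j$. In that case, $(v+v')/2$ is admissible.

For $t=r_i^1$, we have $q_i(t+1)\le1-\beta$. So $q_j(D_{ij}-t)\ge\beta$, that is, $r_j^4\ge D_{ij}-r_i^1$. For $t=r_i^2$, we have $q_i(t+1)\le\frac12$, and in the same way $r_j^3\ge D_{ij}-r_i^2$. Hence $(r^1,r^4)$ and $(r^2,r^3)$ are compatible, which settles $F$ and $M$.

It follows that $(M+\rho-\tau,\,M+\rho+\tau)$ is compatible. Finally, if $(v,v')$ and $(y,y')$ are compatible, then so is $(\max\{v,y\},\min\{v',y'\})$. This settles $H$. $\square$

The main estimate is the following lemma, whose proof is postponed to Section 2.3.

**Lemma 1.** *Let $R\in[1,2]$ and $\gamma=\max\{\frac12,\,(\sqrt R-\sqrt{2R-2})^2\}$. Then*
$$\min\{T(M),T(F),T(H)\}\le R\sum_iw_i+2\gamma\rho z.$$

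**Theorem 1.** *For $\ell_\infty$-Median with outliers, a solution of cost at most $(1+\varepsilon)R_\infty(z/n)\,OPT$ can be found deterministically in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* If $z/n\ge1/2$, take the best input point. Otherwise, let $R=R_\infty(z/n)\in[1,2]$. By definition,
$$\frac{R-1}R\ge\frac z{m+z},\qquad\frac{R-1}R\ge\frac{2z}{(\sqrt m+2\sqrt z)^2}.$$
The first inequality gives $(R-1)m\ge z$. Taking square roots in the second gives
$$\sqrt{(R-1)m}\ge\sqrt{2z}\,\big(\sqrt R-\sqrt{2R-2}\big)\ge0.$$
Hence $(R-1)m\ge2\gamma z$. By Lemma 1 and (4), the best vector $r$ among those of Property 3 satisfies
$$T(r)\le\rho m+R(\Lambda-\rho m)+2\gamma\rho z\le R\Lambda\le R\,T(r^\circ).$$
The vector $\sigma r$ is admissible for the original distances. Property 1 and (3) complete the proof. $\square$

### 2.2 Reductions from Independent Set and Balanced Biclique

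We use two known results. The *density* of a vertex set is its relative size in the graph or, for a bipartite graph, in the side containing it.

**Fact A** (Khot and Regev [9]). *Under UGC, for every $\varepsilon>0$, it is NP-hard to distinguish graphs with an independent set of density at least $\frac12-\varepsilon$ from graphs in which all independent sets have density at most $\varepsilon$.*

**Fact B** (Manurangsi [10, Lemma 9], stated for the bipartite complement). *Under SSEH, for every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $A,B$ of equal size.*

- *Yes: there are $A_0\subseteq A$ and $B_0\subseteq B$ of densities at least $\frac12-\varepsilon$ with no edge between them.*
- *No: any subsets of $A$ and $B$ of densities at least $\varepsilon$ are joined by an edge.*

Both reductions use the same construction. Take a graph on a vertex set $V$ and numbers $l_v\in\{1,3\}$. Put $D_{vv}=0$. For $u\ne v$, put $D_{uv}=l_u+l_v+2$ if $uv$ is an edge and $D_{uv}=l_u+l_v$ otherwise. This is a metric because all $l_v\ge1$. So the rows of $D$ are points in $\ell_\infty$ with distance matrix $D$, and we take them as the set $X$.

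Call $s\in[0,2]^V$ a *cover* if $s_u+s_v\ge2$ for every edge $uv$.

**Property 4.** *If $K$ is the minimum of $T(l+s)$ over all covers $s$, then $K-3\le OPT\le K$.*

*Proof.* For any cover $s$, the vector $l+s$ is admissible. Conversely, let $r$ be admissible. Then $r\ge0$, and $r_v<l_v$ holds for at most one $v$. The vector $s=\min\{2,(r-l)_+\}$ is a cover, and $l+s$ exceeds $r$ only in that coordinate, by at most $3$. Now apply Property 1. $\square$

To *blow up* a graph is to replace each vertex by several non-adjacent copies and each edge by a complete bipartite graph.

**Lemma 2.** *Assume UGC and let $\eta\in(0,1/2]$ be rational. On instances with $z=\eta n$, it is NP-hard to approximate the $\ell_\infty$ problem within any constant less than $1/(1-\eta)$.*

*Proof.* Take a graph from Fact A. After blowing it up by a constant factor, we may assume that its order $N$ is even, $n=N/(2\eta)$ is an integer, and $\varepsilon N\ge3$. Add $n-N$ isolated vertices, and put $z=N/2$ and $l\equiv1$.

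Suppose there is a large independent set. Put $s=0$ on it and on the added vertices, and $s=2$ on the remaining vertices, whose number is at most $z+\varepsilon N$. This gives $OPT\le m+2\varepsilon n$.

Suppose all independent sets are small. Any $m$ vertices include at least $N/2=z$ original ones. A maximal matching among those covers at least $z-\varepsilon N$ vertices. So the sum of any cover over the $m$ vertices is at least $z-\varepsilon N$, and
$$OPT\ge m+z-\varepsilon N-3\ge n-2\varepsilon n.$$
As $\varepsilon\to0$, the ratio of the two bounds tends to $n/m$. $\square$

For the second reduction, we need an unbalanced form of Fact B.

**Lemma 3.** *Assume SSEH, and let $p=j/2^k\in(0,1)$ be a dyadic rational and $\varepsilon>0$. It is NP-hard to distinguish the following cases for a bipartite graph with sides $A,B$ of equal size.*

- *Yes: there is a set $B'\subseteq B$ of density at least $p-\varepsilon$ whose neighborhood $A'\subseteq A$ has density at most $p+\varepsilon$.*
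- *No: any subsets of $A$ and $B$ of densities at least $\varepsilon$ are joined by an edge.*

*Proof.* Take a graph from Fact B with parameter $\varepsilon'=\varepsilon/k$. We may assume that its sides $A,B$ have size at least $1/\varepsilon'$. Form the graph on $A^k$ and $B^k$ in which two tuples are adjacent if they are adjacent in every coordinate.

In the Yes case, shrink $A_0$ and $B_0$ so that their densities lie in $[\frac12-\varepsilon',\frac12]$. Fix a family $\mathcal F$ of $j$ subsets of $\{1,\dots,k\}$ that is closed under taking supersets. Let $B'$ consist of the tuples $b$ with $\{i:b_i\in B_0\}\in\mathcal F$. Every neighbor $a$ of such a tuple satisfies $\{i:a_i\notin A_0\}\in\mathcal F$. For uniformly random tuples, each of these two index sets is within total variation distance $k\varepsilon'=\varepsilon$ of a uniformly random subset. This gives the required densities.

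In the No case, we show by induction on $i$ that any subsets of $A^i$ and $B^i$ of densities at least $i\varepsilon'$ are joined by an edge. The case $i=1$ is given. For $i>1$, consider in each of the two subsets the first coordinates whose fibers have density at least $(i-1)\varepsilon'$. These coordinates form sets of density at least $\varepsilon'$. Choose an adjacent pair of them and apply the induction hypothesis to their fibers. $\square$

**Lemma 4.** *Assume SSEH and let $p\in(0,2/3)$ be a dyadic rational. On instances with $2\sqrt z/(\sqrt m+2\sqrt z)=p$, it is NP-hard to approximate the $\ell_\infty$ problem within any constant less than $1/(1-p^2/2)$.*

*Proof.* Take a graph from Lemma 3 and blow up its sides by constant factors so that $|B|=(1-p)|A|$. This preserves both cases. Add a set $C$ of isolated vertices, and put
$$|C|=\frac{4-6p}p|B|,\qquad z=p|A|,\qquad l=3\text{ on }A,\qquad l=1\text{ on }B\cup C.$$
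The factors are chosen so that these sizes are integers and $\varepsilon n\ge3$. Then $m=2|B|+|C|$ and $z/m=p^2/(4(1-p)^2)$, which is the required relation. Let
$$K_0=6|B|+|C|=4|B|/p.$$

In the Yes case, put $s=2$ on $A'\cup(B\setminus B')$ and $s=0$ elsewhere. This is a cover. Discard $z$ vertices of $A$, including as many from $A'$ as possible. Since $|A|-z=|B|$, we get
$$OPT\le\big(3|B|+2\varepsilon|A|\big)+\big(3|B|-2|B'|\big)+|C|\le(1-p^2/2)K_0+2\varepsilon n.$$

In the No case, let $s$ be any cover and let $y\in[0,2]$ be its $\lceil\varepsilon|A|\rceil$-th smallest value on $A$. Fewer than $\varepsilon|A|$ vertices of $A$ have $s<y$. No edge joins $\{u\in A:s_u\le y\}$ to $\{v\in B:s_v<2-y\}$, so the latter set has fewer than $\varepsilon|B|$ elements. Hence $T(l+s)\ge T(r')-2\varepsilon n$, where $r'$ equals $3+y$ on $A$, $3-y$ on $B$, and $1$ on $C$. The largest values of $r'$ are on $A$, so
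$$T(r')=(3+y)|B|+(3-y)|B|+|C|=K_0.$$
Thus $OPT\ge K_0-3\varepsilon n$. The ratio $n/K_0$ depends only on $p$, and it remains to let $\varepsilon\to0$. $\square$

**Theorem 2.** *Fix $\eta\in(0,1)$. Assume UGC if $\eta\ge\eta_0$ and SSEH if $\eta<\eta_0$. Then $\ell_\infty$-Median with at most $\eta n$ outliers is NP-hard to approximate within any constant less than $R_\infty(\eta)$.*

*Proof.* If $\eta\ge\eta_0$, apply Lemma 2 with a rational number slightly below $\min\{\eta,1/2\}$. Otherwise, apply Lemma 4 with $p$ slightly below
$$p^*=\frac{2\sqrt\eta}{\sqrt{1-\eta}+2\sqrt\eta}<\frac23.$$
Then $z<\eta n$, and $1/(1-p^2/2)$ tends to $R_\infty(\eta)$ as $p\to p^*$. $\square$

### 2.3 Cost of the rounded solutions

In this section, we prove Lemma 1. We bound a convex combination of $T(M)$, $T(F)$, and $T(H)$ one coordinate at a time.

#### Choice of the weights

Put
$$Q=\min\Big\{R,\frac1{2\beta},\frac1{1-\beta}\Big\},\qquad\delta=Q-1\ge0,$$
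$$\mu=1-Q(1-\beta),\qquad\lambda=1-2\mu,\qquad\kappa=\min\{\delta,\mu\}.$$
Note that $Q\beta\le\frac12$ and $\mu=Q\beta-\delta=\beta-\delta(1-\beta)$.

**Property 5.** *(a) $0\le\kappa\le\mu\le\beta$ and $\kappa\le\lambda$; (b) $\lambda\beta\ge\delta(1-\beta)$; (c) $(1-\beta)(\mu-\kappa)\le\gamma\beta$.*

*Proof.* (a) We have $\mu\ge0$ since $Q\le1/(1-\beta)$, and $\mu\le\beta$ since $\delta\ge0$. Also, $\lambda=1-2Q\beta+2\delta\ge2\delta\ge\kappa$.

(b) Since $\delta(1-\beta)=\beta-\mu$, the difference of the two sides is $\mu(1-2\beta)\ge0$.

(c) This is trivial if $\kappa=\mu$. Otherwise, $\kappa=\delta$ and $\mu>0$, so $Q\ne1/(1-\beta)$. If $Q=R$, the AM–GM inequality gives
$$\frac{(1-\beta)(\mu-\delta)}\beta=Q+2\delta-Q\beta-\frac{2\delta}\beta\le\big(\sqrt Q-\sqrt{2\delta}\big)^2\le\gamma.$$
If $Q=1/(2\beta)$, the same quotient equals $(1+2\delta)(\frac12-2\delta)\le\frac12\le\gamma$. $\square$

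#### Estimation for one coordinate

*Proof of Lemma 1.* By the choice of $\tau$,
$$T(M)=\sum_i\min\{M_i,\tau\}-z\tau=\sum_i\big(\min\{M_i,\tau\}-p_i\tau\big).$$
We bound $T(F)$ and $T(H)$ by (1). The weights $\lambda$, $2(\mu-\kappa)$, $2\kappa$ are non-negative and sum to $1$. So the minimum in the lemma is at most $\sum_i\Phi_i$, where
$$\Phi_i=\lambda\big(\min\{M_i,\tau\}-p_i\tau\big)+(1-p_i)\big(2(\mu-\kappa)F_i+2\kappa H_i\big).$$
Fix $i$, omit it from the notation, and put $W=u^4-u^1\le2\rho$. Since $Q\le R$ and $w\ge0$, it suffices to prove that
$$\Phi-Qw\le\gamma pW. \tag{5}$$

Let $a=M-u^1$ and $b=u^4-M$. Then $0\le a\le M$, $b\ge0$, and $a+b=W$. We have the identities
$$\min\{M,\tau\}-p\tau=(1-p)\big(M-(M-\tau)_+\big)-p(\tau-M)_+,$$
$$2(\mu-\kappa)F+2\kappa H=2\mu M+\mu(b-a)-\kappa(b-\tau)_++\kappa(a-\tau)_+.$$
By Property 5(a), $\kappa(a-\tau)_+\le\lambda(M-\tau)_+$. So, with $G=M+\mu(b-a)$,
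$$\Phi\le(1-p)\big(G-\kappa(b-\tau)_+\big)-\lambda p(\tau-M)_+\le(1-p)G. \tag{6}$$
In terms of the increments $s_k=u^{k+1}-u^k\ge0$, whose sum is $W$,
$$G=u^1+(1-\mu)s_1+\tfrac12s_2+\mu s_3. \tag{7}$$
We now consider the five possible values of $p$.

*Case $p=1$.* Here $\Phi\le0=w$.

*Case $p=1-\beta$.* Here $w=\beta u^1$, and $G\le u^1+(1-\mu)W$ by (7). Hence
$$\Phi-Qw\le\beta(1-\mu)W=Q\beta(1-\beta)W\le pW/2.$$

*Case $p=\frac12$.* Here $w=u^1/2+(\frac12-\beta)s_1$. By (7) and the equation $1-\mu=Q(1-\beta)$,
$$\Phi-Qw\le\frac{Q\beta}2s_1+\frac14s_2+\frac\mu2s_3\le\frac W4=\frac{pW}2.$$

*Case $p=0$.* Here $w=M+\beta(b-a)$, so $\Phi-Qw\le-\delta(M-a+b)\le0$.

*Case $p=\beta$.* Here $w=(1-\beta)M-\beta a$. The first inequality in (6) and Property 5(b) give
$$\Phi-Qw\le(1-\beta)\big(\mu(b-a)-\delta\max\{M,\tau\}-\kappa(b-\tau)_+\big)+Q\beta a.$$
Since $M\ge a$ and $\delta\ge\kappa$,
$$\delta\max\{M,\tau\}+\kappa(b-\tau)_+\ge\delta a+\kappa(\tau-a)_++\kappa(b-\tau)_+\ge\delta a+\kappa(b-a)_+.$$
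Put $\nu=Q\beta-\delta(1-\beta)$. Then $\nu=\beta-\delta(1-2\beta)\le2\gamma\beta$ and
$$\Phi-Qw\le(1-\beta)\big(\mu(b-a)-\kappa(b-a)_+\big)+\nu a.$$
If $b\ge a$, Property 5(c) bounds the right-hand side by $\gamma\beta(b-a)+2\gamma\beta a=\gamma\beta W$. If $b<a$, the right-hand side equals
$$\nu b+\big(\nu-\mu(1-\beta)\big)(a-b)=\nu b+Q\beta^2(a-b)\le2\gamma\beta b+\gamma\beta(a-b)=\gamma\beta W.$$

Since $\gamma\ge\frac12$, inequality (5) holds in every case. $\square$

**Comment 2.** The truncated vector $H$ is needed only in the last case. It supplies the term $-\kappa(b-\tau)_+$, which compensates for a small value of $\tau$ and makes the bound agree with Lemma 4.

## 3 The case of arbitrary polyhedral norms

For a general norm, the pairwise distances no longer determine which vectors of radii can be realized by a center. We therefore work with the center itself.

### 3.1 Approximation algorithm

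**Idea of the algorithm.** A convex relaxation returns an average of plausible centers, and averaging may pull the result towards $x_g$. We compensate by moving it away from $x_g$ by a factor depending only on $z/m$.

Try all values of $g$ and of $\rho=\sigma\lceil\rho^*/\sigma\rceil$. By (2), there are $\mathcal O(n/\varepsilon)$ choices, and the correct one satisfies $\rho\ge\rho^*$ and $m\rho\le(1+\varepsilon)OPT$. Move the origin to $x_g$.

Consider the following program in the variables $c,c_i\in\mathbb R^d$ and $y_i\in[0,1]$. It applies the standard disjunctive relaxation [2] to each point.
$$\text{minimize }\sum_i\|y_ix_i-c_i\|\quad\text{subject to}\quad\|c_i\|\le\rho y_i,\quad\|c-c_i\|\le\rho(1-y_i),\quad\sum_iy_i=m.$$
For a polyhedral norm, this is a linear program of polynomial size. Its value is at most $OPT$: take $c=c^*$, let $y$ be the indicator of an optimal subset for $c^*$, and put $c_i=y_ic^*$.

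**Property 6.** *Let $R\ge1$ and $t=R^2/(2R-1)$. Then, for all $y\in[0,1]$,*
$$y\big(|ty-1|+t(1-y)\big)\le(t-1)y+\frac{2(1-y)}{2R-1}.$$

*Proof.* If $ty\ge1$, the left-hand side equals $(t-1)y$. Otherwise, the right-hand side exceeds it by $2(Ry-1)^2/(2R-1)$. $\square$

**Theorem 3.** *For Median with outliers in a polyhedral norm given in the input, a solution of cost at most $(1+\varepsilon)R_*(z/n)\,OPT$ can be found deterministically in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* We may assume that $z/n<1/2$. The number $R=R_*(z/n)$ satisfies $R(R-1)=2z/m$. Solve the program and consider the center $tc$, with $t$ as in Property 6. The identity
$$ty_ic-c_i=(ty_i-1)c_i+ty_i(c-c_i)$$
yields
$$y_i\|x_i-tc\|\le\|y_ix_i-c_i\|+\rho y_i\big(|ty_i-1|+t(1-y_i)\big).$$
Sum over $i$ and apply (1) and Property 6. Since $t-1=(R-1)^2/(2R-1)$, the total distance from $tc$ to its $m$ nearest input points is at most
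$$OPT+\rho\,\frac{(R-1)^2m+2z}{2R-1}=OPT+(R-1)\rho m.$$
Replacing $t$ by a rational number within $\varepsilon/2$ of it adds at most $\varepsilon\rho m/2\le\varepsilon\,OPT$, because $\|c\|\le\rho$. The resulting cost is at most $(1+\varepsilon)R\cdot OPT$. $\square$

### 3.2 Reduction from Label Cover

An instance of Label Cover consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[L]\to[L']$, one for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[L]$ *satisfies* the edge $e=vw$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. The instance is *$\xi$-smooth* if, for every vertex $v$ and any labels $k\ne k'$, the equation $\pi_{ev}(k)=\pi_{ev}(k')$ holds for at most a $\xi$-fraction of the edges $e$ at $v$.

**Fact C** (Guruswami et al. [6]; see [4, Theorem 2.1]). *For every $\xi>0$, there are constants $L,L'$ such that the following cases are NP-hard to distinguish for $\xi$-smooth instances.*

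- *Yes: some labeling satisfies all the edges.*
- *No: every labeling satisfies less than a $\xi$-fraction of the edges.*

Fix a rational $p\in(0,1/2]$ and a small $\theta\in(0,1)$. Take an instance from Fact C with $\xi=\theta^3/64$ and, without loss of generality, $L\ge2$. As in [4, 6], let $\mathcal A$ be the linear space of families $\alpha=(\alpha_v)_{v\in V}$, $\alpha_v\in\mathbb R^L$, such that
$$\sum_{k:\,\pi_{ev}(k)=j}\alpha_v(k)=\sum_{k:\,\pi_{ew}(k)=j}\alpha_w(k)\quad\text{for all }e=vw\in E,\ j\in[L']. \tag{8}$$

Choose an integer $N\ge1/\theta$ for which $pN$ is an integer, and let $I=V\times[N]^L$. For $i=(v,\omega)\in I$, define the linear form
$$f_i(\alpha)=\sum_{k=1}^L\alpha_v(k)\big(\mathbf 1[\omega_k\le pN]-p\big).$$

**Lemma 5.** *In the No case, if $\alpha\in\mathcal A$ and $\|\alpha_v\|_1\le4$ for all $v$, then $\sum_{i\in I}|f_i(\alpha)|\le5\sqrt\theta\,|I|$.*

*Proof.* Call $v$ *heavy* if $|\alpha_v(k_v)|\ge\theta$ for some label $k_v$. Label all the vertices independently, giving $v$ the label $k$ with probability at least $|\alpha_v(k)|/4$.

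Let $v$ be heavy and let $e=vw$ be a random edge at $v$. Consider the sum of $|\alpha_v(k)|$ over the labels $k\ne k_v$ with $\pi_{ev}(k)=\pi_{ev}(k_v)$. By smoothness, its expectation is at most $4\xi$. So it is less than $\theta/2$ for at least half of the edges at $v$. For such an edge and $j=\pi_{ev}(k_v)$, both sides of (8) are at least $\theta/2$ in absolute value. The edge is therefore satisfied with probability at least $(\theta/4)(\theta/8)$.

If at least a $\theta$-fraction of the vertices were heavy, then by regularity the expected fraction of satisfied edges would be at least $\theta^3/64=\xi$. So less than a $\theta$-fraction are heavy.

For a vertex $v$ that is not heavy, the mean of $f_{(v,\omega)}(\alpha)^2$ over $\omega$ is $p(1-p)\|\alpha_v\|_2^2\le\theta$. For a heavy vertex, $|f_{(v,\omega)}(\alpha)|\le4$. Thus the mean of $|f_i(\alpha)|$ is at most $\sqrt\theta+4\theta\le5\sqrt\theta$. $\square$

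Now we construct the instance. Add a set $C$ of $(1-2p)(1-p)|I|$ new indices; this number is an integer since $N^2$ divides $|I|$. Put
$$n=|I|+|C|,\qquad z=p|I|,\qquad m=n-z=2(1-p)^2|I|.$$
Let $P$ consist of $n$ columns of a Sylvester–Hadamard matrix of order less than $2n$. Its entries are $\pm1$ and its first row is all ones. Its columns are orthogonal, so $\|Pa\|_\infty\ge\|a\|_2$ for every $a$.

On the space $\mathbb R^{I\cup C}\times\mathcal A$, define
$$\varphi_j(a,\alpha)=2a_j-(1-2p)\sum_{i\in I\cup C}a_i-2f_j(\alpha),\qquad j\in I,$$
$$\|(a,\alpha)\|=\max\Big\{\|Pa\|_\infty,\ \max_{v\in V}\|\alpha_v\|_1,\ \max_{j\in I}|\varphi_j(a,\alpha)|\Big\}.$$
In a rational basis of $\mathcal A$, this is a polyhedral norm. Its description is computable in polynomial time because $L$ and $N$ are constants. The input points are $x_i=(e_i,0)$, $i\in I\cup C$, where $e_i$ are the standard unit vectors. Note that $\|x_i\|\le2$.

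**Lemma 6.** *In the Yes case, $OPT\le m$. In the No case, $OPT\ge m/(1-p)-18\sqrt\theta\,n$.*

*Proof.* In the Yes case, take a satisfying labeling, let $\alpha_v$ be the unit vector of the label of $v$, and put $c=(0,\alpha)$. Then $\alpha\in\mathcal A$ and $f_j(\alpha)=\chi_j-p$, where $\chi_j\in\{0,1\}$ equals $1$ for exactly $z$ indices $j\in I$. We have
$$\varphi_j(x_i-c)=2\cdot\mathbf 1[i=j]+2\chi_j-1.$$
If $i\in C$ or $\chi_i=0$, all these values are $\pm1$, so $\|x_i-c\|=1$. There are $m$ such indices.

In the No case, let $c=(a,\alpha)$ be an optimal center. We may assume that $OPT\le2m$, since $1/(1-p)\le2$. Then $c$ is within distance $2$ of an input point, so $\|c\|\le4$. Hence Lemma 5 applies to $\alpha$, and $\|a\|_1\le4\sqrt n\le4\sqrt\theta\,n$.

Put $t=1-\sum_ia_i$. The first row of $P$ gives $\|x_i-c\|\ge t$ for all $i$. For $i\in I$, the form $\varphi_i$ gives
$$\|x_i-c\|\ge2-(1-2p)t-2a_i+2f_i(\alpha).$$
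Let $r'$ equal $t$ on $C$ and $\max\{t,\,2-(1-2p)t\}$ on $I$. Then
$$OPT\ge T(r')-2\|a\|_1-2\sum_{i\in I}|f_i(\alpha)|\ge T(r')-18\sqrt\theta\,n.$$
The largest values of $r'$ are on $I$. Therefore,
$$T(r')\ge|C|\,t+(1-p)|I|\big(2-(1-2p)t\big)=2(1-p)|I|=\frac m{1-p}.\qquad\square$$

**Theorem 4.** *Fix $\eta\in(0,1)$. If a polyhedral norm is part of the input, then Median with at most $\eta n$ outliers is NP-hard to approximate within any constant less than $R_*(\eta)$.*

*Proof.* Take any rational $R$ with $1<R<R_*(\eta)$ and put $p=1-1/R\in(0,1/2)$. In the constructed instances,
$$\frac{2z}m=\frac p{(1-p)^2}=R(R-1).$$
So $R_*(z/n)=R$, and hence $z<\eta n$. Since $n\le2m$, Lemma 6 gives a gap of at least $R-36\sqrt\theta$, where $\theta$ is arbitrarily small. $\square$
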